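# Exact Limits of the Static-Oracle Framework for Inventory and Assortment Optimization under General Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every substitutable choice model, Feldman, Huang and Zhang (2026) turn an $\alpha$-approximation for static assortment optimization into an inventory decision. It earns $0.486\alpha$ of a fluid bound under deterministic or Poisson arrivals, and $0.4328\alpha$ under increasing-failure-rate (IFR) arrivals. Their work leaves open whether $0.486$ can be raised to $1/2$, and whether the limits of the fluid bound also restrict approximation of the true optimum.

We answer both questions for deterministic and Poisson arrivals. The sharp fluid factor is $\gamma^\star\approx0.4893$. Beating $\gamma^\star$ against the true optimum is NP-hard, even when the static problem, with cardinality bound equal to the inventory capacity, is exactly solvable in polynomial time. The hard choice models are substitutable but are not random utility models.

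For every rational $\alpha$ we determine the corresponding threshold and give an algorithm that approaches it. For $\alpha\ge1/10$ it equals $\alpha/(\alpha+1.0437\ldots)$, so the static loss and the inventory loss do not multiply. Under IFR arrivals we determine the threshold relative to the fluid bound. For personalization under multinomial logit choice, the algorithm raises their factors from $0.243$ to $0.3238$ (deterministic arrivals) and from $0.2164$ to $0.2868$ (IFR arrivals with i.i.d. types).

## 1. Introduction

A retailer with room for $B$ units must choose its stock before customers arrive, and customers substitute when products sell out. In the *show-all* (SA) setting, each customer sees everything in stock. In *dynamic assortment personalization* (DAP), the retailer observes the customer's type and may show any subset of the stock.

Feldman, Huang and Zhang (2026), henceforth FHZ, treat both settings with one reduction. An oracle for a static problem solves a fluid relaxation, and the fluid solution is converted into inventory. Under deterministic arrivals, they place the worst ratio of show-all revenue to the fluid bound between $0.486$ and $1/2$. They also caution that their examples limit the relaxation and do not imply hardness of approximation.

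We show that the ratio is strictly below $1/2$, compute it, and prove that it is the approximation threshold under their hypotheses. We then do the same for approximate oracles.

**Related work on show-all inventory selection.** The relaxation and the first reduction to static optimization are due to Fu et al. (2026), whose factors $0.272\alpha$ and $0.25\alpha$ were improved by FHZ. Stronger results exist for particular models. Under multinomial logit (MNL) choice, Zuo et al. (2026) approach $1-1/e$ for deterministic arrivals and $1/2$ for IFR arrivals. Under ranking-based choice with uniform prices, Sun and Udwani (2026) obtain $(1-1/e)^2$.

The inapproximability results we know of already hold for a single customer (Goyal et al. 2016, Aouad et al. 2018). They are inherited from the static problem, so they do not measure the additional difficulty caused by inventory.

**Related work on assortment personalization.** Bai et al. (2025) give a constant factor under MNL choice. Sun et al. (2025) approach $\frac12(1-1/e)\approx0.316$ for deterministic arrivals and $1/4$ for arbitrary arrival counts. These are the best earlier MNL factors we know of. The static problem used by FHZ is joint assortment and customization (El Housni and Topaloglu 2023). Under MNL choice it can be approximated within essentially $1/2$ (Udwani 2025, El Housni and Hennebelle 2026).

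**Table 1. Guarantees and matching limits.**

| Setting | Arrivals | FHZ | This paper | Matching limit against |
|---|---|---|---|---|
| Exact oracle | Deterministic, Poisson | $0.486$ | $\approx0.4893$ | True optimum |
| $\alpha\ge1/10$ | Deterministic, Poisson | $0.486\alpha$ | $\alpha/(\alpha+1.0437\ldots)$ | True optimum |
| $\alpha\ge1/2$ | IFR | $0.4328\alpha$ | $\alpha(1-\alpha W(1/\alpha))$ | Fluid bound |
| DAP, MNL | Deterministic, Poisson | $0.243$ | $0.3238$ | None claimed |
| DAP, MNL | IFR | $0.2164$ | $0.2868$ | None claimed |

*Notes.* $W$ is the Lambert function, defined by $W(x)e^{W(x)}=x$. Arbitrarily small losses are omitted. Our DAP guarantees for random arrival counts require i.i.d. types. The factor $1/4$ of Sun et al. requires neither i.i.d. types nor IFR arrivals.

### 1.1. Contributions

**The sharp fluid factor.** Under deterministic or Poisson arrivals, the worst ratio over substitutable models is an explicit constant $\gamma^\star\approx0.4893$. The value $1/2$ fails because products with moderate demand need a second unit, which displaces a rarely requested but expensive product. The ratio falls below $1/2$ even for ranking-based models.

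**From a relaxation gap to hardness.** We hide a small assortment in the gap instance. It earns almost the whole fluid value, yet the static problem can be solved without finding it. This proves that $\gamma^\star$ is NP-hard to beat against the true optimum. The use of list-decodable codes to turn a hidden-set construction into computational hardness follows Dobzinski and Vondrák (2012).

The result concerns the oracle as FHZ define it, with cardinality bound $B$. It does not cover oracles for smaller cardinalities, random utility models, or DAP policies that reoptimize assortments.

**The exact dependence on the oracle.** We determine the threshold for every rational $\alpha$. The benchmark is the true optimum for deterministic and Poisson arrivals, and the fluid bound for IFR arrivals. As $\alpha\to0$ both thresholds are $(1-o(1))\alpha$, more than twice the FHZ guarantees. The matching algorithm keeps their allocation rule and rounding, but searches directly for the best revenue certificate.

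## 2. Problem Formulation and Main Results

### 2.1. Preliminaries

**Products, choice and arrivals.** Product $i$ has revenue $r_i\ge0$. A customer offered $S$ buys $i\in S$ with probability $\pi(i,S)$, independently of other customers.

**Assumption 1 (Substitutability).** If $i\in S'\subseteq S$, then $\pi(i,S')\ge\pi(i,S)$.

An inventory $\boldsymbol c$ is feasible if it is nonnegative, integral, and totals at most $B$ units. The number of customers $T$ has mean $\tau$ and is independent of their choices. It is deterministic, Poisson, or IFR. We write $\mathrm{Rev}(\boldsymbol c)$ for expected show-all revenue and $\mathrm{OPT}_{\rm SA}$ for its maximum.

In DAP, each customer type has its own substitutable model. Types are independent across customers. Their distribution may depend on the period when $T$ is deterministic. Otherwise they are i.i.d. and independent of $T$. The best inventory and adaptive policy earn $\mathrm{OPT}_{\rm DAP}$. A *type-specific show-all policy* fixes one assortment per type and always offers its in-stock part.

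**Columns and the fluid relaxation.** In SA, a *column* $A$ is an assortment of at most $B$ products. In DAP, it is one assortment per type, with at most $B$ products in the union. In both cases we call these products the *catalog* of $A$.

Let $\mu_i^A$ be the expected demand for $i$ when $A$ is offered throughout with unlimited stock. In SA, $\mu_i^S=\tau\pi(i,S)$. Put $D_A=\sum_i\mu_i^A$ and $V_A=\sum_ir_i\mu_i^A$. The fluid relaxation is
$$\mathrm{OPT}_{\rm FL}=\max\Big\{\sum_Af_AV_A:\ \sum_Af_AD_A\le B,\ \sum_Af_A\le1,\ \boldsymbol f\ge0\Big\}.$$

An *$\alpha$-oracle* takes any rational vector $\boldsymbol\rho$ and returns a column that achieves at least $\alpha$ times
$$\max_A\sum_i\rho_i\mu_i^A.\tag{1}$$
A class of instances is *$\alpha$-tractable* if Assumption 1 holds and both the choice probabilities and an $\alpha$-oracle are computable in deterministic polynomial time.

**Results that we use.** Let $X_\mu$ have mean $\mu$. It is Poisson when arrivals are deterministic or Poisson, and geometric on $\mathbb Z_+$ when they are IFR. Let $g_\mu(z)=\mathbb E\min\{z,X_\mu\}$. We use three facts from FHZ. The SA case of the first is due to Fu et al., and the third relies on Gandhi et al. (2006).

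- **(F1)** $\mathrm{OPT}_{\rm FL}$ is at least $\mathrm{OPT}_{\rm SA}$ in SA, and at least $\mathrm{OPT}_{\rm DAP}$ in DAP.
- **(F2)** If $\boldsymbol c$ is integral and supported on the catalog of $A$, then the (type-specific) show-all policy for $A$ earns at least $\sum_ir_ig_{\mu_i^A}(c_i)$.
- **(F3)** Let $\boldsymbol z\ge0$ be supported on that catalog, with $\sum_iz_i\le B$. It can be rounded to a random feasible inventory that earns at least $\sum_ir_ig_{\mu_i^A}(z_i)$ in expectation. For rational $\boldsymbol z$, this takes expected polynomial time.

**The threshold function.** For an integer $k\ge0$ and reals $d,\mu>0$, let $a=\mathbb E[X_\mu\mathbf 1\{X_\mu\le k\}]/\mu$ and $p=\Pr(X_\mu>k)$. Define
$$\Psi(d;k,\mu)=1+\frac{1-a-p/\mu}{a+p/d},\qquad C(\kappa)=\sup_{k,\mu,d}\{\Psi(d;k,\mu)-\kappa d\},$$
$$\gamma(\alpha)=\sup_{\kappa\ge1}\frac{\alpha}{C(\kappa)+\kappa\alpha}.$$
Letting $d\to0$ shows that $C(\kappa)\ge1$. Subscripts ${\rm P}$ and ${\rm G}$ indicate the Poisson and geometric cases. Finally, let
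$$\delta^\star=\max_{\mu>0}\left(\sqrt{\frac{(\mu-1)e^\mu+1}{\mu}}-\sqrt{e^\mu-1-\mu}\right)_+^2,\qquad\gamma^\star=\frac1{2+\delta^\star}.\tag{2}$$

**Proposition 1 (Closed forms).**

(i) *We have $0.0437<\delta^\star\le0.0438$, and $\gamma_{\rm P}(\alpha)=\alpha/(\alpha+1+\delta^\star)$ for $\alpha\in[1/10,1]$.*

(ii) *For $\alpha\in[1/2,1]$, we have $\gamma_{\rm G}(\alpha)=\alpha(1-\alpha W(1/\alpha))$.*

(iii) *For $\alpha\in(0,1/2]$, we have $\alpha\ge\gamma_{\rm P}(\alpha)\ge\gamma_{\rm G}(\alpha)\ge\alpha/(1+\sqrt{2\alpha})$.*

Thus $\gamma_{\rm P}(1)=\gamma^\star\in(0.48928,0.48931)$. The value $\gamma_{\rm G}(1)=1-W(1)$ is the sharp IFR factor found by FHZ.

### 2.2. Show-All Inventory Selection

**Theorem 1 (Sharp fluid factor).** *Over SA instances with deterministic arrivals that satisfy Assumption 1,*
$$\inf\frac{\mathrm{OPT}_{\rm SA}}{\mathrm{OPT}_{\rm FL}}=\gamma^\star.$$
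*The same holds for Poisson arrivals.*

**Theorem 2 (Hardness).** *Fix a rational $\alpha\in(0,1]$ and $\varepsilon>0$.*

(i) *For deterministic arrivals, and also for Poisson arrivals, there is an $\alpha$-tractable class on which it is NP-hard to find a feasible inventory earning $(\gamma_{\rm P}(\alpha)+\varepsilon)\,\mathrm{OPT}_{\rm SA}$.*

(ii) *In each of the three arrival settings, there is an $\alpha$-tractable class on which no polynomial-time algorithm always earns $(\gamma(\alpha)+\varepsilon)\,\mathrm{OPT}_{\rm FL}$, unless $\mathrm P=\mathrm{NP}$. For this class, the static problem has a polynomial-time $\alpha$-approximation under every cardinality bound.*

*In both parts, a randomized algorithm that achieves the guarantee in expectation, in expected polynomial time, would imply $\mathrm{NP}=\mathrm{RP}$.*

### 2.3. A Matching Algorithm and Dynamic Assortment Personalization

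**Theorem 3 (Matching guarantee).** *Fix $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. On every $\alpha$-tractable class of SA or DAP instances, a randomized algorithm with expected polynomial running time selects a feasible inventory and earns at least $(1-\varepsilon)\gamma(\alpha)\,\mathrm{OPT}_{\rm FL}$ in expectation. In DAP it uses a type-specific show-all policy.*

The definition of $\gamma$ gives $\gamma(\alpha')\ge(\alpha'/\alpha)\gamma(\alpha)$ for $\alpha'\le\alpha$. Hence the $(1/2-\varepsilon)$-oracle of Udwani (2025) yields MNL guarantees approaching $\gamma_{\rm P}(1/2)>0.3238$ and $\gamma_{\rm G}(1/2)>0.2868$. By (F1), they hold against the optimal adaptive policy.

An SA instance is also a one-type DAP instance, with the same static problem and relaxation and with $\mathrm{OPT}_{\rm DAP}\ge\mathrm{OPT}_{\rm SA}$. A type-specific show-all policy then earns the show-all revenue of a feasible inventory. The limits in Theorems 1 and 2 therefore also bind every DAP algorithm that outputs such a policy.

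## 3. Proof of Theorem 1

Theorem 3, run with exhaustive search as the oracle, shows that the infimum is at least $\gamma^\star$. We construct matching instances in three steps. The steps cover all $\alpha$ and both demand families, because Section 4 reuses them. Lemmas and propositions are proved in the appendices.

**Step 1: Assortments that are hard to stock (Section 3.1).** We build assortments with demand about $dB$ and fluid revenue about $\Psi(d;k,\mu)B$, on which no inventory earns more than $B$.

**Step 2: Mixing (Section 3.2).** A separation argument selects a worst mixture of these assortments.

**Step 3: The base instance (Section 3.3).** We add a cheap product with very high demand and prevent the retailer from combining the pieces.

### 3.1. Step 1: Assortments that are hard to stock

The first lemma identifies $\Psi$ as the exact loss of the affine allocation rule of FHZ.

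**Lemma 1.** *Let $d,\mu>0$ and $v\ge1$, and put $z=(1+(v-1)\mu/d)/v$. Then $g_\mu(z)\ge\mu/v$ if and only if $v\ge\Psi(d;k,\mu)$ for all $k\ge0$. Moreover, $\Psi(d;k,\mu)\le1+d$ whenever $d\ge\mu$.*

We next show that no other allocation avoids this loss. A *profile* consists of two product classes. Class $j$ has a share $x_j$, a mean $\mu_j$ and a revenue $r_j$. These are positive rationals, and the two shares sum to one. We write $j(i)$ for the class of product $i$.

For every $B$, we require that each feasible inventory stocking at most $x_jB$ products of each class $j$ satisfies
$$\sum_ir_{j(i)}\,g_{\mu_{j(i)}}(c_i)\le B.\tag{3}$$
The profile's *load* is $\sum_jx_j\mu_j$ and its *value* is $\sum_jx_jr_j\mu_j$.

**Lemma 2.** *For $k\ge0$ and $0<d<\mu$, there are profiles whose load and value are arbitrarily close to $d$ and $\Psi(d;k,\mu)$.*

One class consists of rare, expensive products, as in the examples of FHZ. The other has mean $\mu$ and is priced so that its $(k+1)$st unit is worth as much as one rare product. The Poisson profile that determines $\gamma^\star$ has $k=1$, $\mu\approx0.41$, load about $0.065$, and value about $1.109$.

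### 3.2. Step 2: Mixing

A *mixture* is a finite list of profiles, with loads $d_\ell$, values $v_\ell$, and positive weights $\omega_\ell$ summing to one. Put $\bar d=\sum_\ell\omega_\ell d_\ell$ and $\bar v=\sum_\ell\omega_\ell v_\ell$.

**Lemma 3.** *For every $\alpha\in(0,1]$ and $\varepsilon>0$, some mixture with rational weights satisfies*
$$\bar d<\alpha\qquad\text{and}\qquad\frac\alpha\Gamma<\gamma(\alpha)+\varepsilon,\qquad\text{where }\ \Gamma=\bar v+\alpha-\bar d.$$

Fix such a mixture. Number all its classes $1,\dots,J$, and let $\ell(j)$ be the profile containing class $j$. Constants in asymptotic notation may depend on $\alpha$ and on the mixture.

### 3.3. Step 3: The base instance

Let $q$ be a large multiple of the denominators of the shares, and set
$$B=q^8,\qquad\tau=q^{10},\qquad m_j=x_jB.$$
The arrival count is deterministic or Poisson for Poisson profiles, and geometric for geometric profiles. Each class contains at least $B$ products. One further product $h$ has revenue $1$.

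Call a set *regular* if all its products belong to one profile and at most $m_j$ of them belong to class $j$. In particular, regular sets exclude $h$. We specify the choice model through the means $\mu_i^S=\tau\pi(i,S)$ for $i\in S$:
$$\mu_i^S=\mu_{j(i)}\ \text{ if $S$ is regular},\qquad\mu_h^{\{h\}}=qB,\qquad\mu_i^S=0\ \text{ otherwise}.$$
For large $q$, the means of any set total at most $\tau$. Subsets of regular sets are regular, so Assumption 1 holds.

**Lemma 4.** *In the base instance, $\mathrm{OPT}_{\rm SA}\le B+o(1)$ as $q\to\infty$.*

**Completing the proof.** Take $\alpha=1$ and Poisson profiles. A maximal regular set of profile $\ell$ has $B$ products, demand $d_\ell B$ and revenue $v_\ell B$. Give one such set weight $(1-1/q)\omega_\ell$ for each $\ell$, and give $\{h\}$ weight $(1-\bar d)/q$.

The weights total at most one, and the demand is at most $B$. Hence $\mathrm{OPT}_{\rm FL}\ge(1-1/q)\Gamma B$. By Lemmas 3 and 4 and Proposition 1, $\mathrm{OPT}_{\rm SA}/\mathrm{OPT}_{\rm FL}<\gamma^\star+\varepsilon$ for large $q$. ∎

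### 3.4. A Gap beyond Two for Ranking-Based Choice

In the base instance, adding a product can lower the total purchase probability. Assumption 1 allows this, but random utility models do not. The factor $1/2$ is unattainable for those models as well.

**Proposition 2.** *For deterministic arrivals, and also for Poisson arrivals, some ranking-based instance has $\mathrm{OPT}_{\rm SA}<0.4992\,\mathrm{OPT}_{\rm FL}$.*

## 4. Proof of Theorem 2

We reduce from 3-SAT. Fix the mixture of Lemma 3. Given a formula, choose $q$ as in Section 3.3, larger than the formula's length and linear in it. Every construction below has polynomially many products and is described by the formula and $q$. We first prove part (i).

**Step 1: Encoding assignments (Section 4.1).** Each satisfying assignment becomes a hidden assortment of $o(B)$ products.

**Step 2: The choice model and its oracle (Section 4.2).** A hidden assortment receives almost $1/\alpha$ times the demand of the mixture. For any reward vector, either it can be decoded from the largest rewards, or an easily found set earns an $\alpha$ fraction of its reward.

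**Step 3: The revenue gap (Section 4.3).** A hidden assortment concentrates demand on few products, so it earns nearly its fluid revenue. An inventory that reveals no satisfying assignment earns at most about $B$.

### 4.1. Step 1: Encoding assignments

Let $N=q^7$, and let $\mathbb F$ be a field of prime order in $(JN,2JN]$. The products other than $h$ are the pairs $(\xi,\zeta)\in\{1,\dots,JN\}\times\mathbb F$. Such a product belongs to class $j$ if $(j-1)N<\xi\le jN$.

Pad the formula to $q$ variables. An assignment $y\in\{0,1\}^q$ has the *codeword*
$$R_y=\Big\{\Big(\xi,\ \sum_{t=1}^qy_t\xi^{t-1}\Big):1\le\xi\le JN\Big\},$$
which contains $N$ products of each class. It is *active* if $y$ satisfies the formula. A set $S$ is *boosted* if $S\setminus\{h\}$ has at most $q^5$ elements or lies in an active codeword. Subsets of boosted sets are boosted.

We use the following theorem of Guruswami and Sudan (1999). Given $m$ distinct points of $\mathbb F^2$ and an integer $t>\sqrt{qm}$, one can list all polynomials of degree at most $q$ that pass through at least $t$ of the points, in time polynomial in $m$ and $|\mathbb F|$. Since $\sqrt{qJB}<q^5$ for $q>J$, we obtain:

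**(D)** Given at most $JB$ products, one can list in polynomial time all active codewords containing more than $q^5$ of them, together with their assignments.

Codewords have $JN\le JB$ elements, so (D) also decides whether a set is boosted.

### 4.2. Step 2: The choice model and its oracle

Put $\theta=1-2/q$, and define
$$\eta_i=\frac{\theta\,\omega_{\ell(j)}m_j\mu_j}{\alpha N}\quad\text{for $i$ in class $j$},\qquad\eta_h=\frac{\theta(\alpha-\bar d)B}{\alpha}.$$
Then $\eta_i=\Theta(q)$ for $i\ne h$, while $\eta_h=\Theta(B)$ and $\eta_h\le B$. Every codeword $R$ satisfies
$$\sum_{i\in R\cup\{h\}}\eta_i=\theta B,\qquad\sum_{i\in R\cup\{h\}}r_i\eta_i=\frac{\theta\,\Gamma B}{\alpha}.\tag{4}$$

For $i\in S$, define $\mu_i^S$ by the first rule that applies.

1. If $S=\{i\}$, then $\mu_i^S=q^7\mu_{j(i)}$ for $i\ne h$, and $\mu_h^S=qB$.
2. If $S$ is boosted, then $\mu_i^S=\eta_i$.
3. If $S$ is regular, then $\mu_i^S=\mu_{j(i)}$.
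4. Otherwise $\mu_i^S=0$.

For large $q$, the means of any set total at most $qB\le\tau$. So $\pi(i,S)=\mu_i^S/\tau$ is a choice model, and by (D) it is computable in polynomial time.

Passing to a subset leads to the same rule or an earlier one. For large $q$ we have $q^7\mu_{j(i)}\ge\eta_i\ge\mu_{j(i)}$ and $qB\ge\eta_h$. Hence Assumption 1 holds.

**Lemma 5 (Static oracle).** *This model has a polynomial-time $\alpha$-oracle. In particular, when $\alpha=1$, problem (1) is solved exactly for every rational $\boldsymbol\rho$.*

### 4.3. Step 3: The revenue gap

**Lemma 6.**

(a) *If the formula is satisfiable, then $\mathrm{OPT}_{\rm SA}\ge(1-o(1))\Gamma B/\alpha$.*

(b) *If the support of a feasible $\boldsymbol c$ meets every active codeword in at most $q^5$ products, then $\mathrm{Rev}(\boldsymbol c)\le B+O(q^7)$.*

**Completing the reduction.** By Lemma 3, $\Delta=\gamma(\alpha)+\varepsilon-\alpha/\Gamma$ is a positive constant. Suppose the formula is satisfiable. By Lemma 6, an inventory as in (b) earns at most $(\alpha/\Gamma+o(1))\mathrm{OPT}_{\rm SA}$.

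For large $q$, an inventory earning $(\gamma(\alpha)+\varepsilon)\mathrm{OPT}_{\rm SA}$ must therefore stock more than $q^5$ products of an active codeword. Its support has at most $B$ products, so (D) recovers a satisfying assignment. This proves NP-hardness.

No inventory earns more than $\mathrm{OPT}_{\rm SA}$. A randomized algorithm with the stated expected guarantee thus reveals a satisfying assignment with probability at least $\Delta-o(1)$. Stopping it after a large constant multiple of its expected-time bound, and repeating, places 3-SAT in RP. This proves part (i).

### 4.4. Oracles for Every Cardinality

For part (ii), repeat Step 1 with $N=B$. Start from the base instance on these products, and multiply the means of every set that is both regular and boosted by $1/\alpha$. These sets are closed under taking subsets, so Assumption 1 holds. The probabilities are again computable by (D).

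**The oracle.** In the base instance, the static problem with any cardinality bound $b$ is easy. For each profile, retain the $m_j$ products of each class with the largest rewards. Among them, select up to $b$ products with the largest positive values of $\mu_{j(i)}\rho_i$. Return the best of these sets and $\{h\}$.

By substitutability, products with negative rewards can be dropped in either model. The new means lie between the base means and $1/\alpha$ times the base means. The returned set is therefore an $\alpha$-approximation in the new model.

**The gap.** Suppose $R$ is active. For each $\ell$, it contains a maximal regular set of profile $\ell$, with demand $d_\ell B/\alpha$ and revenue $v_\ell B/\alpha$. Give that set weight $(1-1/q)\omega_\ell$, and give $\{h\}$ weight $(\alpha-\bar d)/(\alpha q)$. This solution is feasible, so $\mathrm{OPT}_{\rm FL}\ge(1-1/q)\Gamma B/\alpha$.

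Lemma 6(b) also holds for this model, as shown in Appendix C. The argument of Section 4.3 now applies with $\mathrm{OPT}_{\rm FL}$ in place of $\mathrm{OPT}_{\rm SA}$. Geometric arrival counts are IFR, so all three arrival settings are covered. ∎

## 5. Proof of Theorem 3

FHZ first approximate the relaxation and then select a column, which multiplies the two losses. We use their form of certificate (Step 1), but maximize it directly by a parametric search in the manner of Dinkelbach (1967) (Step 2). The oracle's loss then affects only one of the two fluid constraints.

### 5.1. Step 1: A revenue certificate

The function $C(\cdot)$ is nonincreasing, and Appendix A shows that it is finite. We can therefore fix rationals $\kappa\ge1$ and $C\ge C(\kappa)$ with
$$\frac{\alpha}{C+\kappa\alpha}\ge(1-\varepsilon/2)\gamma(\alpha).$$

For a column $A$ with $d_A=D_A/B>0$, put $v=C+\kappa d_A$. Assign each catalog product the quantity
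$$z_i=\frac{1+(v-1)\mu_i^A/d_A}{v}.$$
Then $\sum_iz_i\le(B+(v-1)B)/v=B$. By the definition of $C(\kappa)$ and Lemma 1, $g_{\mu_i^A}(z_i)\ge\mu_i^A/v$. Thus (F3) produces a feasible inventory with expected revenue at least
$$L_A=\frac{V_A}{C+\kappa d_A}.$$

### 5.2. Step 2: Searching for the best certificate

To test a level $L>0$, call the oracle with $\rho_i=r_i-\kappa L/B$. If the returned column satisfies $V_A-\kappa Ld_A\ge CL$, then $L_A\ge L$. Otherwise every column satisfies $V_A-\kappa Ld_A<CL/\alpha$, and the two fluid constraints give
$$\mathrm{OPT}_{\rm FL}\le(C/\alpha+\kappa)L.\tag{5}$$

To initialize, call the oracle with $\boldsymbol\rho=\boldsymbol r$ and obtain $A_0$. Then $\mathrm{OPT}_{\rm FL}\le V_{A_0}/\alpha$, so we may assume $V_{A_0}>0$. The level $L_-=L_{A_0}$ is certified by a known column, and $L_+=V_{A_0}/C$ satisfies (5). Bisect, preserving these two properties, until $L_+\le(1+\varepsilon/2)L_-$.

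**Completing the approximation guarantee.** The column certifying $L_-$ yields expected revenue at least
$$L_-\ge\frac{\alpha\,\mathrm{OPT}_{\rm FL}}{(1+\varepsilon/2)(C+\kappa\alpha)}\ge(1-\varepsilon)\gamma(\alpha)\,\mathrm{OPT}_{\rm FL}.$$

**Computational complexity.** The search makes $O(\log((2+\kappa d_{A_0})/\varepsilon))$ oracle calls. All arithmetic is rational, and the rounding takes expected polynomial time. ∎

## References

Aouad A, Farias V, Levi R, Segev D (2018). The approximability of assortment optimization under ranking preferences. *Operations Research* 66(6).

Bai Y, El Housni O, Rusmevichientong P, Topaloglu H (2025). Coordinated inventory stocking and assortment customization. *Operations Research* 73(6).

Dinkelbach W (1967). On nonlinear fractional programming. *Management Science* 13(7).

Dobzinski S, Vondrák J (2012). From query complexity to computational complexity. *STOC*.

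El Housni O, Hennebelle U (2026). A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.

El Housni O, Topaloglu H (2023). Joint assortment optimization and customization under a mixture of multinomial logit models. *Operations Research* 71(4).

Feldman J, Huang Y, Zhang H (2026). Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.

Fu et al. (2026). Cited as reported by Feldman, Huang and Zhang (2026).

Gandhi R, Khuller S, Parthasarathy S, Srinivasan A (2006). Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53(3).

Goyal V, Levi R, Segev D (2016). Near-optimal algorithms for the assortment planning problem under dynamic substitution and stochastic demand. *Operations Research* 64(1).

Guruswami V, Sudan M (1999). Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory* 45(6).

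Sun S, Udwani R (2026). Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421.

Sun S, Udwani R, Shen ZJM (2025). A unified algorithmic framework for dynamic assortment optimization under MNL choice. arXiv:2404.03604.

Udwani R (2025). Submodular order functions and assortment optimization. *Management Science* 71(1).

Zuo et al. (2026). Cited as reported by Sun and Udwani (2026), where it is "Zuo et al. (2026b)".

# Electronic Companion

## Appendix A. Proof of Proposition 1

### A.1. Part (i)

Let $X$ be Poisson with mean $\mu$. For $k=0$ we have $a=0$ and $p\ge\mu/(1+\mu)$, so $\Psi\le1+d$.

For $k\ge1$ we have $a=\Pr(X<k)$. Put $m=\Pr(X=k)$, $A=a/m$ and $P=p/m$. For $\delta>0$, the inequality $\Psi\le1+\delta+d$ reads
$$(\delta+d)(a+p/d)\ge m+p-p/\mu.$$
The left side is minimized at $d=\sqrt{\delta p/a}$. The inequality therefore holds for all $d$ exactly when
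$$\delta A+2\sqrt{\delta AP}+P/\mu\ge1.\tag{6}$$
Equality in (6) gives $\Psi=1+\delta+d$ at the minimizing $d$.

**Case 1: $k=1$.** Let
$$E(\mu)=\frac{e^\mu-1-\mu}{\mu^2}=\int_0^1(1-t)e^{\mu t}\,dt.$$
Then $A=1/\mu$ and $P=\mu E$, so the left side of (6) is $F_\delta(\mu)=\delta/\mu+2\sqrt{\delta E}+E$. Completing the square, $F_\delta(\mu)\ge1$ is equivalent to
$$\big(\sqrt\delta+\mu\sqrt E\big)^2\ge\frac{(\mu-1)e^\mu+1}{\mu}.$$
This says that $\delta$ is at least the expression maximized in (2). That expression is continuous, tends to zero as $\mu\to0$, and vanishes once $E\ge1$. It therefore attains its maximum at some $\mu^\star$.

We have $F_{0.0437}(0.4)<0.9999$, so $\delta^\star>0.0437$. Thus $F_{\delta^\star}\ge1$ everywhere, with equality at $\mu^\star$.

The function $E$ is log-convex, so both $E$ and $\sqrt E$ are convex. Their tangents at $0.4$, where $E=0.573904\ldots$ and $E'=0.204382\ldots$, give
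$$E\ge0.4921+0.2043\mu,\qquad2\sqrt E\ge1.4072+0.2697\mu.$$
Consequently, by the AM–GM inequality,
$$F_{0.0438}(\mu)\ge0.7864+0.2607\mu+0.0438/\mu\ge0.7864+0.2137>1.$$
Hence $\delta^\star\le0.0438$.

Similarly, $F_{\delta^\star}(\mu)\ge0.786+0.26\mu+0.0437/\mu>1$ for $\mu\ge1/2$. So $\mu^\star<1/2$, and $\Psi(d^\star;1,\mu^\star)=1+\delta^\star+d^\star$ at
$$d^\star=\sqrt{\delta^\star(e^{\mu^\star}-1-\mu^\star)}<1/10.$$

**Case 2: $k\ge2$.** Here
$$A=\sum_{j=1}^k\frac{k(k-1)\cdots(k-j+1)}{\mu^j},\qquad P=\sum_{j\ge1}\frac{\mu^j}{(k+1)\cdots(k+j)}.$$
By Cauchy–Schwarz,
$$\sqrt{AP}\ge\sigma_k:=\sum_{j=1}^k\prod_{i=1}^j\sqrt{\frac{k+1-i}{k+i}}.$$
Keeping only the leading terms of $A$ and $P$ gives
$$\delta A+\frac P\mu\ge\frac{\delta k}\mu+\frac1{k+1}+\frac{\mu}{(k+1)(k+2)}.$$
Since $2\sqrt{\delta^\star}>0.418$, the left side of (6) at $\delta=\delta^\star$ is at least
$$0.418\left(\sigma_k+\sqrt{\frac{k}{(k+1)(k+2)}}\right)+\frac1{k+1}.$$

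The sequence $\sigma_k$ increases, with $\sigma_2>1.224$, $\sigma_3>1.637$, $\sigma_4>1.98$ and $\sigma_6>2.41$. The last display thus exceeds $1.01$ for $k=2$, $1.09$ for $k=3$, $1.13$ for $k\in\{4,5\}$, and $1.007$ for $k\ge6$. So (6) holds.

**Conclusion.** The two cases give $C_{\rm P}(1)=1+\delta^\star$. For $\alpha\ge1/10$ and $\kappa\ge1$,
$$C_{\rm P}(\kappa)+\kappa\alpha\ge1+\delta^\star+d^\star+\kappa(\alpha-d^\star)\ge1+\delta^\star+\alpha.$$
Hence $\kappa=1$ attains the supremum defining $\gamma_{\rm P}(\alpha)$. ∎

### A.2. Part (ii)

For geometric demand, put $y=1/\mu$ and $s=ky$. Then $p=(1+y)^{-(k+1)}$, and memorylessness gives $1-a=p(1+(k+1)y)$. Therefore
$$\Psi=1+\frac{1+s}{U+1/d},\qquad\text{where }\ U=(1+y)^{k+1}-1-(k+1)y.\tag{7}$$
As $k\to\infty$ with $s$ fixed, $U\to e^s-1-s$. Define
$$H(d)=1+\max_{s\ge0}\frac{1+s}{e^s-1-s+1/d}=\frac1{1-dW(1/d)}.$$
The second equality holds because the derivative in $s$ has the sign of $1/d-se^s$. Taking $d=\alpha$ and $k\to\infty$ in (7) shows that $C_{\rm G}(\kappa)+\kappa\alpha\ge H(\alpha)$ for every $\kappa$.

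In the proof of their lemma on admissible coefficients, FHZ show that $H$ is concave, with
$$H'(d)=\frac{w^2}{(1+w)(1-e^{-w})^2},\qquad w=W(1/d).$$
Since $H(d)\ge1+d$, concavity gives $H'\ge1$. Let $t_\alpha$ be the tangent to $H$ at $\alpha\in[1/2,1]$. It suffices to prove $\Psi(d;k,\mu)\le t_\alpha(d)$ for all $d,k,\mu$, because $\kappa=H'(\alpha)$ then gives $\gamma_{\rm G}(\alpha)=\alpha/H(\alpha)$. For $k=0$ we have $\Psi=1+d\le H(d)\le t_\alpha(d)$, so let $k\ge1$.

**Case 1: $s\le1.1$.** Expand $U=\sum_{j\ge2}u_js^j/j!$. Here $u_2=1+1/k$, and for $j\ge3$,
$$u_j\ge\prod_{i=1}^{j-2}(1-i/k)_+\ge1-\frac{(j-1)(j-2)}{2k}.$$
It follows that
$$2k\big(U-(e^s-1-s)\big)\ge s^2-\sum_{j\ge3}(j-1)(j-2)\frac{s^j}{j!}.$$
The sum equals $e^s(s^2-2s+2)-2$. Its ratio to $s^2$ increases in $s$ and is below $0.86$ at $s=1.1$. Hence $U\ge e^s-1-s$, and $\Psi\le H(d)\le t_\alpha(d)$.

**Case 2: $s\ge1.1$.** For fixed $k$, the ratio $U/s^2$ is nondecreasing in $s$. Case 1 therefore gives $U\ge cs^2$, where $c=(e^{1.1}-2.1)/1.21>0.747$.

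Suppose $d\ge1/2$. Then $(1+s)/(cs^2+1/d)$ decreases on $s\ge1.1$, because $1/d\le2<c(s^2+2s)$. Its value at $s=1.1$ is at most $H(d)-1$. So $\Psi\le H(d)\le t_\alpha(d)$.

Suppose instead $d<1/2$. Concavity and $W(2)=0.852605\ldots$ give $t_\alpha(d)\ge t_{1/2}(d)\ge1.146+1.19d$. By Cauchy–Schwarz,
$$(0.146+1.19d)(cs^2+1/d)\ge0.109s^2+0.72s+1.19\ge1+s.$$
The last step holds because $0.28^2<4(0.109)(0.19)$. Again $\Psi\le t_\alpha(d)$. ∎

### A.3. Part (iii)

In (7) we always have $U\ge s^2/2$. For $\kappa\ge1$, Cauchy–Schwarz gives
$$\Big(\frac1{2\kappa}+\kappa d\Big)\Big(\frac{s^2}2+\frac1d\Big)\ge\kappa+s\ge1+s.$$
Thus $C_{\rm G}(\kappa)\le1+1/(2\kappa)$.

FHZ show that an IFR variable is dominated in convex order by the geometric variable with the same mean. Poisson variables are IFR, so $g_\mu$ is at least as large in the Poisson case as in the geometric case. Lemma 1 with $v=C_{\rm G}(\kappa)+\kappa d$ then gives $C_{\rm P}(\kappa)\le C_{\rm G}(\kappa)$.

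Taking $\kappa=1/\sqrt{2\alpha}$ proves the lower bound. The upper bound follows from $C_{\rm P}\ge1$. ∎

## Appendix B. Proofs from Section 3

### B.1. Proof of Lemma 1

For every $k$, we have $\min\{z,X_\mu\}\le X_\mu\mathbf 1\{X_\mu\le k\}+z\mathbf 1\{X_\mu>k\}$, with equality when $k=\lfloor z\rfloor$. Hence, with $a$ and $p$ depending on $k$,
$$g_\mu(z)=\min_{k\ge0}\{\mu a+zp\}.\tag{8}$$
Multiplying $\mu a+zp\ge\mu/v$ by $v/\mu$ turns it into $(v-1)(a+p/d)\ge1-a-p/\mu$. This is the inequality $v\ge\Psi(d;k,\mu)$.

If $d\ge\mu$, take $v=1+d$. Then $z=(1+\mu)/(1+d)\le1$, and
$$g_\mu(z)=z\Pr(X_\mu>0)\ge\frac{z\mu}{1+\mu}=\frac\mu v.$$
The equivalence just proved gives $\Psi\le1+d$. ∎

### B.2. Proof of Lemma 2

By continuity, we may assume that $d$ and $\mu$ are rational. Put $x=d/\mu$ and $Z=1+da/p$, and let $\nu>0$ be a small rational.

- The *main* class has share $x$, mean $\mu$ and revenue $1/(Zp)$.
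- The *rare* class has share $1-x$, mean $\nu$ and revenue $1/(Z\nu)$.

By (8), a main product with $c$ units contributes at most $(\mu a/p+c)/Z$ to (3). A rare product with $c$ units contributes at most $\mathbf 1\{c\ge1\}/Z\le c/Z$. The total is therefore at most $(xB\mu a/p+B)/Z=B$.

The load is $d+(1-x)\nu$, and the value is $(1-x+d/p)/Z=\Psi(d;k,\mu)$. Rounding the revenues down to nearby rationals preserves (3). ∎

### B.3. Proof of Lemma 3

For $t>0$, let $\varphi(t)$ be the supremum of $\bar v-\bar d$ over mixtures with $\bar d<t$. Such mixtures exist by Lemma 2. The function $\varphi$ is nondecreasing and concave. We claim that $\varphi(\alpha)+\alpha\ge\alpha/\gamma(\alpha)$.

We may assume that $\varphi(\alpha)$ is finite. Concavity then makes $\varphi$ finite everywhere, so it has a supergradient $\kappa-1\ge0$ at $\alpha$. A profile with load $d$ and value $v$ satisfies
$$v-d\le\varphi(t)\le\varphi(\alpha)+(\kappa-1)(t-\alpha)\qquad\text{for all }t>d.$$
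Letting $t\to d$ gives
$$v-\kappa d\le K:=\varphi(\alpha)-(\kappa-1)\alpha.$$

By Lemma 2, $\Psi-\kappa d\le K$ whenever $d<\mu$. Letting $d\to0$ shows that $K\ge1$. When $d\ge\mu$, Lemma 1 gives $\Psi-\kappa d\le1\le K$. Thus $C(\kappa)\le K$, and
$$\varphi(\alpha)+\alpha\ge C(\kappa)+\kappa\alpha\ge\alpha/\gamma(\alpha).$$
This proves the claim, so some mixture satisfies both inequalities of the lemma. They are strict, so the weights can be made rational. ∎

### B.4. Proof of Lemma 4

If the support of $\boldsymbol c$ is $\{h\}$, revenue is at most $B$. If it is neither $\{h\}$ nor regular, nothing is ever sold.

If the support is regular, each customer requests a stocked product $i$ with probability $\mu_{j(i)}/\tau$ and buys it if a unit remains. Under Poisson or geometric arrivals, thinning shows that the expected sales of $i$ equal $g_{\mu_{j(i)}}(c_i)$. So (3) applies.

Under deterministic arrivals, requests are binomial. A Bernoulli variable and a Poisson variable with common mean $u$ can be coupled at expected distance $2(e^{-u}-1+u)\le u^2$. The expected sales of $i$ are therefore at most $g_{\mu_{j(i)}}(c_i)+\mu_{j(i)}^2/\tau$. The additional revenue totals $O(B/\tau)=o(1)$. ∎

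### B.5. Proof of Proposition 2

**The instance.** Use the Poisson classes of Appendix B.2, without rounding, with $k=1$, $\mu=0.4$ and $d=0.1$. Then $x=1/4$, $p=1-1.4e^{-0.4}$, $Z=2.089\ldots$ and $\Psi>1.1367$. The main revenue is $r=1/(Zp)=7.777\ldots$.

Fix a small $\nu$, and let $B\to\infty$ through multiples of four, with $\tau=B^2$. There are three groups of products:

- a set $I$ of $B/4$ main and $3B/4$ rare products;
- a product $h$ with revenue $1$;
- a set $I'$ of $B-1$ products, each with revenue $B^2$.

Each customer buys the first available product on her list. The lists are as follows.

- For $i\in I$, the list $(h,i)$ has probability $\mu_{j(i)}/\tau$.
- The list $(h)$ brings the total probability of lists beginning with $h$ to $1.1B/\tau$.
- For $i'\in I'$, the list consisting of all of $I$, in a fixed order, followed by $i'$ has probability $B^{-2}/\tau$.
- All other customers have empty lists.

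**The fluid value.** The column $I$ has demand $(0.1+0.75\nu)B+o(1)$ and revenue at least $1.1367B$. The column $I'\cup\{h\}$ has demand $1.1B+o(1)$ and revenue $2.1B-1$. Give them weights $0.1$ and $0.9$, scaled down by a factor $1+O(\nu)+o(1)$ for feasibility. For small $\nu$ and large $B$, this gives $\mathrm{OPT}_{\rm FL}\ge2.0036B$.

Since $1/2.0036<0.4992$, it remains to show that $\mathrm{OPT}_{\rm SA}\le B+o(B)$.

**Few products of $I$ stocked.** Customers of the third kind number $O(1/B)$ in expectation, so their purchases in $I$ are negligible. If fewer than $\sqrt B$ products of $I$ are stocked, these products earn $O(\sqrt B)$. Every other unit earns at most $1$ in expectation, and the bound follows.

**Many products of $I$ stocked.** Suppose at least $\sqrt B$ products of $I$ are stocked. For each of them, the probability that no list $(h,i)$ occurs among the first $2\tau$ customers is bounded away from zero. These events are pairwise negatively correlated. By Chebyshev's inequality, the stock of $I$ is exhausted by customer $2\tau$ with probability $o(1)$.

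Products of $I'$ sell only after that stock is exhausted, and then earn at most $B/\tau$ per customer in expectation. Since $\mathbb E(T-2\tau)_+=o(\tau)$, they earn $o(B)$ in total.

Let $h$ have $(1-b)B$ units, so that $I$ has at most $bB$. With probability $1-o(1)$, product $h$ does not sell out before customer $((1-b)/1.1-o(1))\tau$. By Cauchy–Schwarz, the complementary event contributes $o(B)$ to the revenue of $I$. Customers with list $(h,i)$ buy $i$ only after $h$ sells out. By the concentration of $T$ and the coupling in Appendix B.4, the revenue of $I$ is at most
$$\sum_{i\in I}r_i\,g_{t\mu_{j(i)}}(c_i)+o(B),\qquad\text{where }\ t=1-\frac{1-b}{1.1}=\frac{1+10b}{11}.$$

In this sum, the first unit of a main product is worth $u(t)=r(1-e^{-0.4t})\ge t/Z$. Every other unit is worth at most $t/Z$. For later units of main products, this follows from $\Pr(X_{0.4t}\ge2)\le tp$, which holds because $\Pr(X_m\ge2)$ is convex in $m\in[0,1]$.

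If $b\le1/4$, then $t\le7/22$ and $u(t)\le0.4rt<1$. The sum is then at most $bB$.

If $b\ge1/4$, the sum is at most $G(b)B$, where
$$G(b)=u(t)/4+(b-1/4)\,t/Z.$$
We have $G''\ge20/(11Z)-0.04r(10/11)^2>0$. Also $G(1/4)\le1/4$ and $G(1)=1$. Convexity gives $G(b)\le b$.

In both cases $I$ earns at most $bB+o(B)$. Product $h$ earns at most $(1-b)B$, which completes the proof. ∎

## Appendix C. Proofs from Section 4

### C.1. Proof of Lemma 5

We may assume $\boldsymbol\rho\ge0$. For a general vector, solve the problem for its positive part and delete the products with negative rewards. By substitutability, this does not lower the value.

Let $Q_j$ consist of the $m_j$ products of class $j$ with the largest rewards, and let $Q=\bigcup_jQ_j$. Then $|Q|\le JB$. The algorithm evaluates three kinds of candidates and returns the best:

- every singleton;
- for each profile, the union of its two sets $Q_j$;
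- the set $R\cup\{h\}$ for each active codeword $R$ with $|R\cap Q|>q^5$, listed by (D).

All candidates have at most $B$ products, because $JN+1\le B$. Let $M$ be the best value of $\sum_{i\in S}\rho_i\mu_i^S$ among them. The first two kinds give
$$q^7\mu_{j(i)}\rho_i\le M\ \ (i\ne h),\qquad qB\rho_h\le M,\qquad M_\ell:=\sum_{j:\ell(j)=\ell}\mu_j\sum_{i\in Q_j}\rho_i\le M.\tag{9}$$

A set governed by rule 1, 3 or 4 therefore has value at most $M$. So does a set governed by rule 2 that lies in a candidate of the third kind.

Consider any other set $S$ governed by rule 2. Either $|S\setminus\{h\}|\le q^5$, or $S\setminus\{h\}$ lies in an active codeword that was not listed. In both cases, $S$ has at most $N$ products of each class and at most $q^5$ products of $Q$. We bound its value $\sum_{i\in S}\eta_i\rho_i$ in three parts.

*Products outside $Q\cup\{h\}$.* The reward of such a product in class $j$ is at most the average reward in $Q_j$. These products contribute at most
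$$\sum_jN\cdot\frac{\theta\,\omega_{\ell(j)}m_j\mu_j}{\alpha N}\cdot\frac1{m_j}\sum_{i\in Q_j}\rho_i=\frac\theta\alpha\sum_\ell\omega_\ell M_\ell\le\frac{\theta M}\alpha.$$

*Products in $Q$.* Since $m_j/N\le q$, we have $\eta_i\le q\mu_{j(i)}/\alpha$. By (9), each such product contributes at most $M/(\alpha q^6)$. Together they contribute at most $M/(\alpha q)$.

*Product $h$.* It contributes at most $B\rho_h\le M/q$.

The total is at most $(\theta+2/q)M/\alpha=M/\alpha$. ∎

### C.2. Proof of Lemma 6

**Part (a).** Let $R$ be active, and stock $\lfloor\eta_i\rfloor$ units of each $i\in R\cup\{h\}$. By (4), this inventory is feasible. For Poisson demand,
$$g_\eta(\lfloor\eta\rfloor)\ge\eta-1-\mathbb E|X_\eta-\eta|\ge\eta-1-\sqrt\eta.$$
Every $\eta_i$ is $\Omega(q)$. Hence (F2) and (4) give revenue at least $(1-O(q^{-1/2}))\,\theta\,\Gamma B/\alpha$.

**Part (b).** Let $S_0$ be the support of $\boldsymbol c$. By hypothesis, every boosted subset of $S_0$ has at most $q^5$ products other than $h$. While such a set is displayed, those products earn $O(q^7)/\tau$ per customer in expectation under rule 1, and $O(q^6)/\tau$ under rule 2. Since $T$ is independent of the choices, they earn $O(q^7)$ in total during boosted displays.

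There are three cases.

- If $S_0$ is boosted, then so is every later display. Product $h$ adds at most $B$.
- If $S_0$ is regular but not boosted, then $h$ is not stocked. Until the display first becomes boosted, the process can be coupled to coincide with that of the base instance. By Lemma 4, this initial period earns at most $B+o(1)$.
- Otherwise rule 4 applies, and nothing is ever sold.

In each case $\mathrm{Rev}(\boldsymbol c)\le B+O(q^7)$.

For the model of Section 4.4, the support $\{h\}$ earns at most $B$, and any other nonregular support earns nothing. A regular support earns at most $B+o(1)$ before the display becomes boosted, by the same coupling. Afterward, at most $q^5$ products are displayed, each with a bounded mean, so they earn $O(q^5)$. ∎
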